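# Sharp Variation Theorems on the Viscosity Method for Variational Inequality Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much the viscosity approximation method can oscillate in Hilbert spaces. Let $0<\tau<1$ and $p=\pi/\arccos\tau$. For a $\tau$-contraction $f$, we prove that the solutions of the variational inequalities for $I-f$ over nested closed convex sets obey a Pythagorean inequality with exponent $p$. Suppose that the parameters $\alpha_n$ form a convex null sequence and that $n\alpha_n$ is nondecreasing with limit $c\le\infty$. Then the explicit viscosity iteration has finite $q$-variation for all $\tau$-contractions and all nonexpansive mappings with a fixed point if and only if $q\ge p$ and $qc(1-\tau)>1$. No method which has the same limit, and whose iterates depend continuously on the mapping, admits an exponent below $p$. As applications, we treat common solutions of variational inequalities (with fixed steps and weights) and Galerkin approximations for strongly monotone Lipschitz mappings, and we find the best exponents in the Gurarii–James inequalities in Hilbert spaces.

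2020 Mathematics Subject Classification: 47H05, 47H09, 47J25, 46B15

Key words and phrases: Nonexpansive mapping, viscosity approximation, variational inequality, $q$-variation, basis constant.

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $\eta>0$, a mapping $A:C\to H$ is called

(a) *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in C$;

(b) *$\eta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y\in C$.

We write $VI(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$, and $F(T)$ for the fixed point set of $T$. A mapping $T$ is called

(1) a *$\tau$-contraction* if it is $\tau$-Lipschitz, where $0<\tau<1$;

(2) *nonexpansive* if it is $1$-Lipschitz;

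(3) a *$k$-strict pseudo-contraction*, where $0\le k<1$, if for all $x,y$
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2.$$

Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $f:C\to C$ be a $\tau$-contraction. Moudafi [17] introduced the viscosity method in an implicit and an explicit form:
$$z_t=tf(z_t)+(1-t)Tz_t,\quad 0<t<1,\tag{1.1}$$
$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,\quad n\ge1.\tag{1.2}$$
The following version of its convergence theorem is due to Xu [22].

**Theorem 1.1.** *As $t\to0$, $z_t$ converges strongly to the unique point $\bar x$ of $VI(F(T),I-f)$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then $\{x_n\}$ converges strongly to $\bar x$.*

Qin and Kang [19] applied the method, with variable steps and weights, to a convex combination of a relaxed strict pseudo-contraction and two mappings of the form $P_C(I-\lambda A)$. They obtained strong convergence to a common solution of the three problems.

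These theorems are qualitative. Rates are known for the residual $\|x_n-Tx_n\|$; see [20]. There is, however, no uniform rate for $\|x_n-\bar x\|$. Indeed, if $T$ is linear, $f\equiv x_1$ and $\alpha_n=1/(n+1)$, then (1.2) produces the ergodic means, which may converge arbitrarily slowly [16].

In ergodic theory, the substitute for a rate is a bound on the *$q$-variation*
$$V_q(\{x_n\})=\sup_{N,\ n_0<\dots<n_N}\Big(\sum_{j=1}^N\|x_{n_j}-x_{n_{j-1}}\|^q\Big)^{1/q},\quad 1\le q<\infty.$$
A sequence has *$N$ fluctuations of size $\varepsilon$* if there are indices $m_1<n_1\le m_2<\dots\le m_N<n_N$ with $\|x_{n_j}-x_{m_j}\|\ge\varepsilon$ for each $j$. In that case $N\le(V_q/\varepsilon)^q$, so finite variation implies strong convergence. Jones, Ostrovskii and Rosenblatt [11] obtained the following bound; see [2] for Banach spaces.

**Theorem 1.2.** *If $T:H\to H$ is linear and nonexpansive, then the means $\frac1n\sum_{i=0}^{n-1}T^ix$ have $2$-variation at most $25\|x\|$.*

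For nonlinear mappings, rates of metastability were found by Kohlenbach [12] for constant $f$, by Körnlein [15] for the hybrid steepest descent method, and by Kohlenbach and Pinto [13] for viscosity methods. The last work quantifies Suzuki's reduction [21] of viscosity methods to the case of constant $f$. A fluctuation bound gives a rate of metastability, but the converse fails in general [14].

In this paper, we find the exact variation of the viscosity method. Throughout, we put
$$p=\frac{\pi}{\arccos\tau}\in(2,\infty),\qquad \sigma=1-\tau,\qquad G=I-f,\qquad D(x,y)=\langle Gy,y-x\rangle .$$
For constant $f$, the theorem of Pythagoras bounds the $2$-variation of the path (1.1). We show that for $\tau$-contractions the exponent $2$ must be replaced by $p$, and that the bound holds at $p$ itself. For regular parameters, we then find all admissible exponents for (1.2). Thus the viscosity method differs quantitatively from the case of constant $f$, although it reduces to that case qualitatively.

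Three lemmas will be used. The first combines results of [4] and [5], as in [19].

**Lemma 1.1.** *Let $S:C\to C$ be a $k$-strict pseudo-contraction. For $1\le i\le m$, let $A_i:C\to H$ be $\eta_i$-inverse-strongly monotone and let $0<\lambda_i\le2\eta_i$. Let $\delta_0,\dots,\delta_m$ be positive with sum $1$. If $\mathcal F:=F(S)\cap\bigcap_iVI(C,A_i)\neq\emptyset$, then*
$$W=\delta_0\big(kI+(1-k)S\big)+\sum_{i=1}^m\delta_iP_C(I-\lambda_iA_i)$$
*is nonexpansive and $F(W)=\mathcal F$.*

We write $\widehat X(\xi)=(2\pi)^{-1/2}\int X(t)e^{-it\xi}dt$. The Hilbert transform $\mathcal H$ is the Fourier multiplier $-i\operatorname{sgn}\xi$.

**Lemma 1.2.** *Let $0<\nu<1$, $\kappa=\Gamma(1-\nu)/\nu$, $\omega(\xi)=e^{-i(\nu\pi/2)\operatorname{sgn}\xi}$ and $dm=(t-s)^{-1-\nu}ds\,dt$. Let $X,Y,Z$ map $\mathbb R$ into a Euclidean space, where $X,Y$ are compactly supported step functions and $Z\in L^2$. Then*

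(a) $\displaystyle\iint_{s<t}\langle X(s)-X(t),Y(s)\rangle\,dm=\kappa\int|\xi|^\nu\operatorname{Re}\langle\omega\widehat X,\widehat Y\rangle\,d\xi$;

(b) $\displaystyle[Z]^2:=\iint_{s<t}\|Z(t)-Z(s)\|^2dm=2\kappa\cos\frac{\nu\pi}2\int|\xi|^\nu\|\widehat Z\|^2d\xi$;

(c) $\displaystyle\pi(\mathcal HX)'(t)=\int\frac{X(t)-X(s)}{(t-s)^2}\,ds$ *whenever $X$ is constant near $t$.*

*Proof.* Put $t=s+h$. Parts (a) and (b) follow from Plancherel's theorem and the formula
$$\int_0^\infty(1-e^{ih\xi})h^{-1-\nu}dh=\kappa|\xi|^\nu\omega(\xi).$$
The integrals in (a) converge absolutely, because $\int\|X(s+h)-X(s)\|ds=O(\min\{h,1\})$ and $\widehat X,\widehat Y=O((1+|\xi|)^{-1})$. Part (c) follows by linearity from $\pi\mathcal H1_{[a,b]}(t)=\log|t-a|-\log|t-b|$. ∎

The last lemma is the matrix case of Arveson's distance formula.

**Lemma 1.3.** [1] *Let $U$ be a real $N\times N$ matrix such that, for each $j$, the block $(U_{ik})_{i\le j<k}$ has operator norm at most $\tau$. Then some real matrix of operator norm at most $\tau$ agrees with $U$ in all entries with $i<k$.*

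## 2. Main results

We begin with the Pythagorean inequality. Its hypothesis (2.1) holds whenever $u_j\in VI(K_j,I-f)$ for nested sets $K_0\supset\dots\supset K_N$.

**Theorem 2.1.** *Let $f:C\to H$ be a $\tau$-contraction and let $u_0,\dots,u_N\in C$ satisfy*
$$\langle Gu_i,u_j-u_i\rangle\ge0,\quad 0\le i<j\le N.\tag{2.1}$$
*Then, with a constant $M$ depending only on $\tau$,*
$$\sigma^{p/2}\sum_{j=1}^N\|u_j-u_{j-1}\|^p\le\sum_{j=1}^ND(u_{j-1},u_j)^{p/2}\le M\,D(u_0,u_N)^{p/2}.\tag{2.2}$$

*Proof.* There are three steps. Constants depend only on $\tau$, and $M$ may change from line to line.

**Step 1: Reduce to an extremal sequence.**

For $i\le j$, put $D_{ij}=D(u_i,u_j)$ and $S_{ij}=\langle Gu_i,u_j-u_i\rangle\ge0$. Since $G$ is $\sigma$-strongly monotone and $2$-Lipschitz,
$$S_{ij}+\sigma\|u_j-u_i\|^2\le D_{ij}\le S_{ij}+2\|u_j-u_i\|^2.\tag{2.3}$$
This gives the first inequality in (2.2). The identity $D_{0N}=D_{jN}+S_{0j}+\langle Gu_N-Gu_0,u_j-u_0\rangle$ and (2.3) yield
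$$D_{jN}\le D_{0N}+\frac2\sigma\Big(D_{0N}+\sqrt{D_{0N}D_{jN}}\Big).$$
Hence
$$D_{jN}\le MD_{0N},\quad 0\le j\le N.\tag{2.4}$$

Among the subsequences with the same first and last points, choose one that maximizes the middle sum in (2.2), and delete consecutive repetitions. It suffices to treat this subsequence, which we again call $u_0,\dots,u_N$. If the sum is zero, there is nothing to prove. Otherwise $\ell_j:=D_{j-1,j}^{p/2}>0$ for all $j$, and maximality gives
$$\sigma^{p/2}\|u_j-u_i\|^p\le D_{ij}^{p/2}\le\ell_{i+1}+\dots+\ell_j,\quad i<j.\tag{2.5}$$

Let $\Lambda=\sum\ell_j$. Divide $[0,\Lambda)$ into consecutive intervals $J_1,\dots,J_N$ of lengths $\ell_1,\dots,\ell_N$. Let $t_j$ be the midpoint of $J_j$, and put $t_0=-\Lambda$. Define $u(t)=u_j$ on $[t_j,t_{j+1})$ for $0\le j<N$, and $u(t)=u_N$ outside $[t_0,t_N)$. Then
$$X(t)=u(t)-u_N,\qquad Y(t)=f(u(t))-f(u_N)$$
are compactly supported step functions with values in a finite-dimensional subspace. We use Lemma 1.2 with $\nu=2/p$, so that $\cos(\nu\pi/2)=\tau$. Put
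$$Z=\tau^2X-Y+\tau\sqrt{1-\tau^2}\,\mathcal HX,\qquad \mathcal I_+=\iint_{t_0\le s<t}\langle Gu(s),u(t)-u(s)\rangle\,dm.$$
The last integrand is nonnegative by (2.1), and $\widehat Z=\tau\omega\widehat X-\widehat Y$.

**Step 2: Show that**
$$\mathcal I_++\frac{[Z]^2}{4\tau^2}\le MD_{0N}\Lambda^{1-\nu}.\tag{2.6}$$

Let $\mathcal I$ be defined as $\mathcal I_+$, but with integration over all $s<t$. For $s<t_0$, the integrand equals $-D_{jN}$ if $t\in[t_j,t_{j+1})$, and vanishes if $t\notin[t_0,t_N)$. By (2.4),
$$\mathcal I\ge\mathcal I_+-MD_{0N}\int_{t_0}^{t_N}(t-t_0)^{-\nu}dt\ge\mathcal I_+-MD_{0N}\Lambda^{1-\nu}.\tag{2.7}$$
Next, $Gu(s)=Gu_N+X(s)-Y(s)$. The constant $Gu_N$ contributes nothing to $\mathcal I$, because $\int(X(s+h)-X(s))\,ds=0$ for every $h$. Thus Lemma 1.2(a) gives
$$-\mathcal I=\kappa\int|\xi|^\nu\operatorname{Re}\langle\omega\widehat X,\widehat X-\widehat Y\rangle\,d\xi.$$
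Since $|\omega|=1$ and $\operatorname{Re}\omega=\tau$, we have
$$2\tau\operatorname{Re}\langle\omega\widehat X,\widehat X-\widehat Y\rangle=\|\widehat Z\|^2+\tau^2\|\widehat X\|^2-\|\widehat Y\|^2.$$
It follows from Lemma 1.2(b) that
$$-4\tau^2\mathcal I=[Z]^2+\tau^2[X]^2-[Y]^2\ge[Z]^2,$$
where we used $\|Y(t)-Y(s)\|\le\tau\|X(t)-X(s)\|$. Together with (2.7), this proves (2.6).

**Step 3: Show that each square $J_j\times J_j$ contributes at least $\ell_j/M$ to the left side of (2.6).**

Note that $D_{j-1,j}=\ell_j^\nu$. Suppose first that $S_{j-1,j}\ge\ell_j^\nu/2$. The pairs with $s$ in the left half and $t$ in the right half of $J_j$ then contribute at least $\ell_j/8$ to $\mathcal I_+$.

Otherwise, (2.3) gives $\|u_j-u_{j-1}\|\ge\ell_j^{1/p}/2$. Write $u(s)=u_{j-1}+r(s)$ for $s<t_j$, and $u(s)=u_j+r(s)$ for $s\ge t_j$. Then $r=0$ on $J_j$, and (2.5) implies
$$\|r(s)\|\le\sigma^{-1/2}(2|s-t_j|)^{1/p},\quad s\in\mathbb R.$$
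For $s<t_0$ this uses $|s-t_j|\ge\Lambda$. If $t_j<t<t_j+\ell_j/4$ and $s\notin J_j$, then $|t-s|\ge|s-t_j|/2$. Hence, for such $t$, Lemma 1.2(c) gives
$$\Big\|\pi(\mathcal HX)'(t)-\frac{u_j-u_{j-1}}{t-t_j}\Big\|\le\int\frac{\|r(s)\|}{(t-s)^2}\,ds\le M_1\ell_j^{1/p-1},$$
where $M_1\ge1$. Put $\epsilon=1/(36M_1)$. For $0<s-t_j<\epsilon\ell_j$ and $2\epsilon\ell_j<t-t_j<3\epsilon\ell_j$, integration yields
$$\pi\|\mathcal HX(t)-\mathcal HX(s)\|\ge\Big(\frac{\log2}2-\frac1{12}\Big)\ell_j^{1/p}\ge\frac14\ell_j^{1/p}.$$
Both $X$ and $Y$ are constant on the right half of $J_j$. These pairs therefore contribute at least $\ell_j^{\nu}(\epsilon\ell_j)^2\ell_j^{-1-\nu}/M$ to $[Z]^2$, as required.

The squares are disjoint, so (2.6) gives $\Lambda\le MD_{0N}\Lambda^{1-\nu}$. That is, $\Lambda\le MD_{0N}^{p/2}$. ∎

Next, we show that the exponent $p$ is forced by the limit itself. Let $\mathcal L$ be the set of self-adjoint linear operators $T$ on $\ell^2$ with $0\le T\le I$, equipped with the operator norm.

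**Theorem 2.2.** *For each $\tau\in(0,1)$, there are an affine $\tau$-contraction $f$ of $\ell^2$ and $\gamma>0$ with the following property. Let $X_n:\mathcal L\to\ell^2$ be continuous mappings such that, for every $T\in\mathcal L$, $X_n(T)$ converges strongly to the point of $VI(F(T),I-f)$. Then*

(a) *for some $T\in\mathcal L$, $V_q(\{X_n(T)\})=\infty$ for all $q<p$;*

(b) *for each $N$, there is $T\in\mathcal L$ such that $\{X_n(T)\}$ has $N$ fluctuations of size $\gamma N^{-1/p}/2$.*

*Proof.* Put $b=1-2/p$, $\theta=b\pi/2$ and $\zeta=e^{i\theta}\cos\theta$. Then $|1-\zeta|=\sin\theta=\tau$. Identify $\ell^2$ with the complex space $L^2((0,\infty),\xi^bd\xi)$, regarded as a real Hilbert space. It contains the Fourier transforms of real, compactly supported step functions $\varphi,\psi$. We have
$$\langle\zeta\widehat\varphi,\widehat\psi\rangle=0\quad\text{if the support of $\psi$ lies to the left of that of $\varphi$.}\tag{2.8}$$
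Indeed, apply Lemma 1.2(a) with $\nu=b$, $X=\psi$ and $Y=\varphi$. The left side vanishes, and the integrand on the right side is even.

For $0\le t\le1$, let $v_t=\widehat{1_{[0,t]}}$, and let $K_t$ be the closed real span of $\{v_s:s\le t\}$. A change of variable gives
$$\|v_t-v_s\|=\gamma|t-s|^{1/p}\tag{2.9}$$
for some $\gamma>0$. Define the $\tau$-contraction $f(x)=x-\zeta(x-v_1)$. By (2.8), $Gv_t=\zeta(v_t-v_1)$ is orthogonal to $K_t$. Thus $VI(K_t,G)=\{v_t\}$.

Take any sequence $1=t_0>t_1>\cdots\ge0$, finite or infinite, and any numbers $\eta_j>0$. We choose inductively $0<\epsilon_j\le2^{-j-1}$ and put
$$T_j=I-\sum_{i=0}^j\epsilon_i(I-P_{K_{t_i}}).$$
Then $T_j\in\mathcal L$ and $F(T_j)=K_{t_j}$. Choose $n_j>n_{j-1}$ with $\|X_{n_j}(T_j)-v_{t_j}\|<\eta_j$. By continuity, this inequality persists on a closed ball of some radius $r_j>0$ about $T_j$. We require $\epsilon_i\le2^{j-i}r_j$ for all $i>j$. The last operator, or the limit, is then an operator $T\in\mathcal L$ with
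$$\|X_{n_j}(T)-v_{t_j}\|<\eta_j\quad\text{for all }j.$$

For (b), take $t_j=1-j/N$ and $\eta_j=\gamma N^{-1/p}/4$. For (a), take $\eta_j=2^{-j}$, and let the points $t_j$ divide each interval $[2^{-k},2^{1-k}]$, $k\ge1$, into $2^{k^2}$ equal parts. By (2.9), $\sum_j\|v_{t_j}-v_{t_{j-1}}\|^q=\infty$ for every $q<p$. ∎

We can now describe the variation of the explicit method.

**Theorem 2.3.** *Let $0<\tau<1$ and $1\le q<\infty$. Let $\{\alpha_n\}\subset(0,1)$ satisfy the following restrictions:*

(C1) *$\alpha_n\to0$, and $\{\alpha_n-\alpha_{n+1}\}$ is nonincreasing;*

(C2) *$\{n\alpha_n\}$ is nondecreasing, with limit $c\in(0,\infty]$.*

*Consider the sequences (1.2) for all $H$, $C$ and $x_1$, all $\tau$-contractions $f:C\to C$, and all nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$. The following are equivalent.*

(a) *Every such sequence has finite $q$-variation.*

(b) *There is $M$, depending only on $\tau$, $q$ and $\{\alpha_n\}$, such that every such sequence satisfies*
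$$V_q(\{x_n\})\le M\big(\|x_1-v\|+\|f(v)-v\|\big),\quad\forall v\in F(T).$$

(c) *$q\ge\pi/\arccos\tau$ and $qc(1-\tau)>1$.*

*Proof.* By (C1) and (C2), $\{\alpha_n\}$ is decreasing, $\alpha_{2n}\ge\alpha_n/2$ and $\sum\alpha_n=\infty$. In particular, Theorem 1.1 applies. Clearly (b) implies (a).

Assume (a). The iterates (1.2) depend continuously on $T\in\mathcal L$, so Theorem 2.2 gives $q\ge p$. If $c<\infty$, take $C=H=\mathbb R$, $T=-I$, $f=-\tau I$ and $x_1=1$. Then $x_{n+1}=-(1-\sigma\alpha_n)x_n$. Since $\alpha_n\le c/n$, we get $|x_{n+1}-x_n|\ge|x_n|\ge\text{const}\cdot n^{-\sigma c}$. Hence $q\sigma c>1$, and (c) holds.

We prove that (c) implies (b) in four steps. Put $R=\|x_1-v\|+\|f(v)-v\|$. The mapping $U_t=tf+(1-t)T$ is $(1-\sigma t)$-Lipschitz, and $\|U_tv-v\|\le tR$. Consequently all $x_n$ and $z_t$ lie within distance $R/\sigma$ of $v$.

Write $a_k=\alpha_{2^k}$. By (c), we can fix $k_0\ge1$ such that
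$$a_{k_0}\le\frac14,\qquad r:=2^{-\sigma2^{k_0}a_{k_0}}<2^{-1/q}.$$
Below, $k\ge k_0$. Since $\sum_{2^k\le n<2^{k+1}}1/n\ge\log2$, condition (C2) gives
$$\prod_{2^k\le n<2^{k+1}}(1-\sigma\alpha_n)\le r.\tag{2.10}$$

**Step 1: Show that the path $\{z_t\}$ has $p$-variation at most $MR$.**

Put $\lambda(t)=t/(1-t)$, so that $(I-T)z_t=-\lambda(t)Gz_t$. For $s<t$, monotonicity of $I-T$ gives
$$\lambda(t)\langle Gz_t,z_s-z_t\rangle\ge\lambda(s)D(z_t,z_s).$$
We also have $D(z_t,z_s)\ge\langle Gz_t,z_s-z_t\rangle+\sigma\|z_s-z_t\|^2$. It follows that
$$\langle Gz_t,z_s-z_t\rangle\ge0,\qquad\sigma\|z_s-z_t\|^2\le\Big(1-\frac{\lambda(s)}{\lambda(t)}\Big)D(z_t,z_s).\tag{2.11}$$
Let $w(t)$ be the supremum of $\sum_jD(z_{s_{j-1}},z_{s_j})^{p/2}$ over all $1>s_0>\dots>s_N\ge t$. Since $D(z_t,z_s)\le MR^2$, Theorem 2.1 gives $w\le MR^p$. The function $w$ is nonincreasing, and
$$\sigma^{p/2}\|z_s-z_t\|^p\le D(z_t,z_s)^{p/2}\le w(s)-w(t),\quad s<t.\tag{2.12}$$

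**Step 2: Show that there are numbers $O_k$ such that**
$$\|x_n-z_{a_k}\|\le O_k\quad(2^k\le n\le2^{k+2}),\qquad\sum_kO_k^p\le MR^p.\tag{2.13}$$

Put $y_n=z_{\alpha_n}$, $w_k=w(a_{k+1})-w(a_k)$ and $L_k=\sum_n\|y_{n+1}-y_n\|$. In this step, sums over $n$ run over $2^k\le n<2^{k+1}$. By (2.12),
$$\begin{aligned}\sum_nD(y_n,y_{n+1})&=D(z_{a_k},z_{a_{k+1}})+\sum_n\langle Gy_{n+1}-Gz_{a_{k+1}},y_{n+1}-y_n\rangle\\&\le w_k^{2/p}+Mw_k^{1/p}L_k.\end{aligned}$$
Moreover,
$$\sum_n\Big(1-\frac{\lambda(\alpha_{n+1})}{\lambda(\alpha_n)}\Big)\le\log\frac{\lambda(a_k)}{\lambda(a_{k+1})}\le\log\frac83<1.$$
From (2.11) and the Cauchy–Schwarz inequality, we obtain $\sigma L_k^2\le w_k^{2/p}+Mw_k^{1/p}L_k$. Hence $L_k\le Mw_k^{1/p}$ and $\sum_kL_k^p\le MR^p$.

The errors $e_n=\|x_n-y_n\|$ satisfy $e_{n+1}\le(1-\sigma\alpha_n)e_n+\|y_{n+1}-y_n\|$. By (2.10), $e_{2^{k+1}}\le re_{2^k}+L_k$, and so $\sum_ke_{2^k}^p\le MR^p$. Thus $O_k=e_{2^k}+2L_k+2L_{k+1}$ satisfies (2.13).

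**Step 3: Estimate $d_n:=\|x_{n+h}-x_n\|$ on one dyadic block.**

Fix $k$ and $1\le h\le2^k$. Put
$$s=\frac{a_k}8,\qquad t=2a_k,\qquad E_k=O_k+(w(s)-w(t))^{1/p},\qquad\rho_k=\frac{a_{k-1}-a_k}{a_k}\le1.$$
We claim that, for $2^k\le N\le2^{k+1}$,
$$d_N^2\le d_{2^k}^2\prod_{2^k\le n<N}(1-\sigma\alpha_n)^2+Mh2^{-k}\rho_kE_k^2.\tag{2.14}$$

The mapping $Q=T-f$ is $2$-Lipschitz, and $U_\alpha y-U_\beta y=(\beta-\alpha)Qy$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ therefore gives
$$\|U_\alpha x-U_\beta y\|^2\le(1-\sigma\alpha)^2\|x-y\|^2+2(\beta-\alpha)\langle Qy,U_\alpha x-U_\beta y\rangle.\tag{2.15}$$
Let $2^k\le n<2^{k+1}$ and $m=n+h$. Then $t-\alpha_n\ge a_k$ and $\alpha_m-s\ge a_k/8$. Write $\Phi_n=\|x_n-z_t\|^2$ and $\Psi_n=\|x_{n+h}-z_s\|^2$. Three applications of (2.15) yield
$$d_{n+1}^2\le(1-\sigma\alpha_n)^2d_n^2+2(\alpha_n-\alpha_m)\langle Qx_m,x_{m+1}-x_{n+1}\rangle,$$
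$$2\langle Qz_t,z_t-x_{n+1}\rangle\le\frac{\Phi_n-\Phi_{n+1}}{t-\alpha_n},\qquad2\langle Qz_s,x_{m+1}-z_s\rangle\le\frac{\Psi_n-\Psi_{n+1}}{\alpha_m-s}.$$
Since $Qz_s=Gz_s/(1-s)$, (2.12) also gives $\langle Qz_s,z_s-z_t\rangle\le2E_k^2$. Now split
$$x_{m+1}-x_{n+1}=(x_{m+1}-z_s)+(z_s-z_t)+(z_t-x_{n+1}).$$
By (2.12) and (2.13), the points $z_s$, $z_t$ and $x_i$, $2^k\le i\le2^{k+2}$, are within $ME_k$ of each other. In the three resulting inner products, we may thus replace $Qx_m$ by $Qz_s$, $Qz_s$ and $Qz_t$, respectively, with an error at most $ME_k^2$. We arrive at
$$d_{n+1}^2\le(1-\sigma\alpha_n)^2d_n^2+(\alpha_n-\alpha_{n+h})\Big(\frac{\Phi_n-\Phi_{n+1}}{t-\alpha_n}+\frac{\Psi_n-\Psi_{n+1}}{\alpha_{n+h}-s}+ME_k^2\Big).$$

Iterate this from $2^k$ to $N$. The last term is then multiplied by $\pi_n=\prod_{n<i<N}(1-\sigma\alpha_i)^2$. The sequence $\{\pi_n\}$ is monotone, $\pi_n\le1$, and $\sum_n\pi_n\le2/(\sigma a_k)$. By (C1), $\alpha_n-\alpha_{n+h}$ is nonincreasing in $n$, and
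$$\alpha_n-\alpha_{n+h}\le h2^{1-k}(a_{k-1}-a_k)=2h2^{-k}\rho_ka_k.$$
So the terms containing $ME_k^2$ sum to at most $Mh2^{-k}\rho_kE_k^2$.

The coefficient of $\Phi_n-\Phi_{n+1}$ is a product of three nonnegative monotone sequences. Hence its supremum and its total variation are at most $Mh2^{-k}\rho_k$. The same holds for the coefficient of $\Psi_n-\Psi_{n+1}$. Since $0\le\Phi_n,\Psi_n\le ME_k^2$, summation by parts proves (2.14).

**Step 4: Show that $V_q(\{x_n\})\le MR$.**

Put $B_k=O_k+\rho_k^{1/2}E_k$. If $u\in[a_k/8,2a_k]$, then $a_k\ge u/2$ and $a_{k-1}\le16u$. For fixed $u$, the sum of $\rho_k$ over all such $k$ is therefore at most $32$. Integration against the measure $-dw(u)$ gives
$$\sum_k\rho_k\big(w(a_k/8)-w(2a_k)\big)\le MR^p.$$
Since $\rho_k^{p/2}\le\rho_k\le1$, we obtain $\sum_kB_k^p\le MR^p$.

Let $2^k\le n<n+h\le2^{k+1}$, and let $j_0$ be the least $j\ge k_0$ with $h\le2^j$. Then $h2^{-j_0}\ge2^{-k_0}$ and $d_{2^{j_0}}\le2O_{j_0}$. Take square roots in (2.14) and apply it on the blocks $j_0,\dots,k$. Using (2.10) and $q\ge2$, we find
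$$\|x_{n+h}-x_n\|\le M\sum_{j=j_0}^kr^{k-j}(h2^{-j})^{1/2}B_j\le(h2^{-k})^{1/q}B_k^*,$$
where $B_k^*=M\sum_{j=k_0}^k(2^{1/q}r)^{k-j}B_j$. Thus the $q$-variation of $\{x_n\}$ on the $k$th block is at most $B_k^*$. Since $2^{1/q}r<1$ and $q\ge p$, we have $\sum_k(B_k^*)^q\le MR^q$.

Finally, write $x_n=z_{a_k}+(x_n-z_{a_k})$ for $2^k\le n<2^{k+1}$. The first summand has $q$-variation at most $MR$ by Step 1. For the second, consider any increasing sequence of indices. The increments inside blocks contribute at most $\sum_k(B_k^*)^q$. An increment between blocks $k<k'$ contributes at most $(O_k+O_{k'})^q$, and each block occurs in at most two such increments. By (2.13), the total is at most $MR^q$. The first $2^{k_0}$ terms add at most $MR$ to the variation. This proves (b). ∎

**Remark 2.1.** We comment on the scope of these results and on the origin of the tools.

(1) Theorem 2.3 covers $\alpha_n=(n+1)^{-b}$, $0<b\le1$. For $b<1$, the admissible exponents are exactly $q\ge p$. For $b=1$, one also needs $q>1/(1-\tau)$, which is the stronger restriction once $\tau$ exceeds approximately $0.79$.

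(2) In contrast with Theorem 1.2, both $T$ and $f$ may be nonlinear. We know of no earlier variation bound for (1.2) with nonconstant $f$.

(3) Step 2 of Theorem 2.1 is in the spirit of the multiplier method of Zames and Falb [23]. The power weight in Theorem 2.2 goes back to Babenko [3] and Helson and Szegő [8]. The separate treatment of increments inside and between dyadic blocks is standard in ergodic theory [10].

Theorem 2.3 immediately yields a fluctuation bound and a rate of metastability.

**Corollary 2.1.** *Let $\{x_n\}$ be as in Theorem 2.3 and suppose that $pc(1-\tau)>1$. Let $v\in F(T)$, $R=\|x_1-v\|+\|f(v)-v\|$ and $\varepsilon>0$. Then $\{x_n\}$ has at most $(MR/\varepsilon)^p$ fluctuations of size $\varepsilon$, where $M$ depends only on $\tau$ and $\{\alpha_n\}$. In particular, for any indices $n_0<n_1<\cdots$, there is $i\le(MR/\varepsilon)^p$ such that*
$$\|x_m-x_n\|<\varepsilon,\quad\forall m,n\in[n_i,n_{i+1}].$$

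By Theorem 2.2(b), the order $\varepsilon^{-p}$ is best possible.

## 3. Applications

We first return to the problem of Qin and Kang [19]. We keep the steps and weights fixed; the variable ones allowed in [19] are not covered.

**Theorem 3.1.** *Let $W$ and $\mathcal F\neq\emptyset$ be as in Lemma 1.1, let $f:C\to C$ be a $\tau$-contraction, and let $0\le\beta<1$. Let $\{\alpha_n\}\subset(0,1)$ satisfy* (C1), (C2) *and $pc(1-\tau)>1$. Define*
$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta x_n+(1-\beta)Wx_n\big),\quad n\ge1.$$
*Then $\{x_n\}$ converges strongly to the point $\bar x$ of $VI(\mathcal F,I-f)$, and*
$$V_p(\{x_n\})\le M\big(\|x_1-\bar x\|+\|f(\bar x)-\bar x\|\big),$$
*where $M$ depends only on $\tau$ and $\{\alpha_n\}$. The exponent $p$ cannot be lowered.*

*Proof.* Apply Theorems 1.1 and 2.3 to $T=\beta I+(1-\beta)W$. For the last assertion, take $C=\ell^2$, $A_i=0$ and $S\in\mathcal L$, and apply Theorem 2.2 to the mappings $S\mapsto x_n$. ∎

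Next, we consider Galerkin approximations.

**Theorem 3.2.** *Let $A:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitz with $\eta<L$, and let $Au=0$. Let $H_0\subset H_1\subset\cdots$ be closed subspaces of $H$, and let $u_j\in VI(H_j,A)$. Then, for $p=\pi/\arcsin(\eta/L)$,*
$$\sum_{j\ge l}\|u_{j+1}-u_j\|^p\le M\|u-u_l\|^p,\quad l\ge0,$$
*where $M$ depends only on $\eta/L$. No smaller exponent has this property.*

*Proof.* Put $G=(\eta/L^2)A$. Then $I-G$ is a $\tau$-contraction with $\tau=\sqrt{1-\eta^2/L^2}$, and $\arccos\tau=\arcsin(\eta/L)$. Since $Gu_j\perp H_j$, the sequence $u_m,u_{m-1},\dots,u_l$ satisfies (2.1) for each $m>l$. Furthermore,
$$\sigma\|u_l-u_m\|^2\le D(u_m,u_l)=\langle Gu_l-Gu,u_l-u_m\rangle\le2\|u_l-u\|\|u_l-u_m\|.$$
Hence $D(u_m,u_l)\le4\|u-u_l\|^2/\sigma$. Apply Theorem 2.1 and let $m\to\infty$.

In the proof of Theorem 2.2, the mapping $Ax=\zeta(x-v_1)$ has $\eta/L=\cos\theta=\sqrt{1-\tau^2}$. For $H_j=K_{j/N}$, $0\le j\le N$, we have $u_j=v_{j/N}$. So (2.9) excludes smaller exponents. ∎

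By Hölder's inequality, Theorem 3.2 gives
$$\sum_{j=l}^{l+N-1}\|u_{j+1}-u_j\|^2\le MN^{1-2/p}\|u-u_l\|^2.$$
Feischl [6] proved a sublinear bound of this form for linear, uniformly inf-sup stable problems, and used it to establish optimality of adaptive finite element methods. Here $A$ may be nonlinear, it need not have a potential, and the exponent is exact.

Finally, we consider bases. Nonzero vectors $d_1,\dots,d_N$ are called *$K$-basic* if
$$\Big\|\sum_{i\le j}c_id_i\Big\|\le K\Big\|\sum_{i\le N}c_id_i\Big\|$$
for all $j$ and all scalars $c_i$. Gurarii and Gurarii [7] and James [9] proved that such sequences satisfy lower and upper power estimates in uniformly convex and uniformly smooth spaces and in superreflexive spaces, respectively. Theorem 2.1 gives the best exponents in Hilbert spaces.

**Theorem 3.3.** *Let $K>1$, $p=\pi/\arcsin(1/K)$ and $p'=p/(p-1)$. There is $M$, depending only on $K$, such that every $K$-basic sequence in $H$ satisfies*
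$$\frac1M\Big(\sum_j\|d_j\|^p\Big)^{1/p}\le\Big\|\sum_jd_j\Big\|\le M\Big(\sum_j\|d_j\|^{p'}\Big)^{1/p'}.$$
*If $H$ is infinite-dimensional, then $p$ cannot be lowered and $p'$ cannot be raised.*

*Proof.* Put $\tau=\sqrt{1-K^{-2}}$, $x=\sum_jd_j$ and $E=\operatorname{span}\{d_1,\dots,d_N\}$. Let $E_j=\operatorname{span}\{d_i:i\le j\}$ and $E^j=\operatorname{span}\{d_i:i>j\}$. Minimizing $\|v+sw\|$ over $s\in\mathbb R$ shows that the sequence is $K$-basic exactly when
$$|\langle v,w\rangle|\le\tau\|v\|\|w\|,\quad v\in E_j,\ w\in E^j,\ 1\le j<N.\tag{3.1}$$

Choose orthonormal bases $\{e_i\}$ and $\{e_i'\}$ of $E$ such that $E_j=\operatorname{span}\{e_i:i\le j\}$ and $E^j=\operatorname{span}\{e_i':i>j\}$ for all $j$. By (3.1), Lemma 1.3 applies to $U_{ik}=\langle e_i,e_k'\rangle$. It gives a linear operator $B$ on $E$ with $\|B\|\le\tau$ and $(I-B)E^j\perp E_j$ for all $j$.

Put $f(y)=x+B(y-x)$, so that $Gy=(I-B)(y-x)$. The partial sums $s_j=d_1+\dots+d_j$ satisfy $Gs_j\perp E_j$. Hence $s_N,\dots,s_1,s_0=0$ satisfy (2.1), and $D(x,0)\le2\|x\|^2$. Theorem 2.1 gives the lower estimate.

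Let $Q_j$ be the coordinate projections of $E$ for the basis $\{d_j\}$. For any $y_j\in E$, the nonzero vectors among $Q_j^*y_j$ are $K$-basic, since $\|Q_1^*+\dots+Q_j^*\|\le K$. Hölder's inequality and the lower estimate give
$$\|x\|^2=\sum_j\langle d_j,Q_j^*x\rangle\le M\Big(\sum_j\|d_j\|^{p'}\Big)^{1/p'}\|x\|.$$
This is the upper estimate.

For sharpness, take $d_j=v_{j/N}-v_{(j-1)/N}$ from the proof of Theorem 2.2. For $v\in E_j$ and $w\in E^j$, (2.8) gives $\langle w,v\rangle=\langle(1-\zeta)w,v\rangle$, so (3.1) holds. Since $\|d_j\|=\gamma N^{-1/p}$ and $\|x\|=\gamma$, the exponent $p$ cannot be lowered. An upper estimate with exponent $r>p'$ would give
$$\sum_j\langle d_j,y_j\rangle=\Big\langle x,\sum_jQ_j^*y_j\Big\rangle\le2KM\|x\|\Big(\sum_j\|y_j\|^r\Big)^{1/r}$$
for all $y_j\in E$. By duality, this is a lower estimate with exponent $r/(r-1)<p$, which is impossible. ∎

In particular, $\|\sum_j\pm d_j\|\le M^2N^{1-2/p}\|\sum_jd_j\|$ for all choices of signs. The exponent here is at most $1-2/(\pi K)$. The inequality of McCarthy and Schwartz gives an exponent of the form $1-\mathrm{const}/K^2$; see [18].
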